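# Temporal Logic Control of Unknown Analytic Systems with Injective Non-Additive Noise: Sample Complexity Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategy synthesis against LTL$_f$ specifications for systems $x_{k+1}=f(x_k,u_k,w_k)$ in which neither $f$ nor the law of the i.i.d. disturbance is known. We assume that the input set is finite, that $f$ is analytic and bi-Lipschitz in the disturbance with known bounds, and that the system can be restarted and its state observed. The disturbance needs no density or moments, and the dynamics need not be stable. For fixed state dimension and regularity bounds, we prove that polynomially many transitions suffice to obtain a strategy and a high-confidence lower bound on its satisfaction probability. This bound is within $\epsilon$ of the best probability of satisfying the specification in $H$ steps with spatial margin $\eta$. The number of transitions is polynomial in $H$, $1/\epsilon$ and $\log(1/\eta)$. The proof composes the errors of incorrect models as maps of the state space and finds short relations among them. We also show that the degree of the polynomial must grow linearly with the dimension, and that no such bound holds without injectivity or with only finite smoothness. The results concern data; the algorithm is not computationally efficient.

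## 1. Introduction

Data-driven synthesis aims to certify controllers for stochastic systems whose model is partly or wholly unknown. Gracia, Laurenti, Mazo, Abate and Lahijanian [1] do this for nonlinear systems with non-additive disturbances of unknown law. Their method needs samples of the disturbance, which can be obtained by inverting a known vector field along observed trajectories. If the vector field is also unknown, this step is unavailable. Estimating it first does not obviously help, because a one-step error can grow exponentially with the horizon and a general disturbance does not smooth it out.

This paper shows that, for analytic systems, it is enough that the inversion be possible in principle. The learner need not know the map to be inverted. Let $n$ be the state dimension, $U$ the finite input set, $Z$ the state set of the automaton of the formula, and $1-\alpha$ the confidence. If $f$ is analytic and bi-Lipschitz in the disturbance (Assumptions 2.1–2.3), then

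$$
C\,\frac{|U|^2H^2\,\ell^{\,8n+5}}{\epsilon^2},\qquad \ell:=H+\log\frac{|U||Z|}{\eta\,\epsilon\,\alpha}, \tag{1.1}
$$

observed transitions yield a certified strategy. The certified probability is within $\epsilon$ of the best probability of satisfying the formula in $H$ steps with margin $\eta$. The constant $C$ depends only on the dimensions and on the regularity bound for $f$. In particular, it does not depend on the disturbance law.

The contributions are threefold: (i) a structural theorem that limits how often models consistent with past data can make a large new error, uniformly over all disturbance laws (Theorem 4.3); (ii) a synthesis algorithm with sound bounds and sample complexity (1.1) (Theorem 5.3 and Corollary 5.4); and (iii) lower bounds showing that the exponent of $\ell$ must be at least $n$, and that the complexity can be exponential in $\ell$ if injectivity is dropped or analyticity is weakened to finite smoothness (Theorem 6.2).

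**Related Work.** With known dynamics, disturbance samples have been used to build interval and uncertain MDP abstractions [1, 2] and to obtain PAC bounds for exogenous MDPs [3]. Unknown dynamics with additive noise have been abstracted through Gaussian process regression [4]. The closest work on fully unknown non-additive systems is [5]. It samples at arbitrary states, assumes Lipschitz dynamics and a bounded transition density, and proves that abstraction refinement terminates with a near-optimal controller. The guarantees of [6] also rely on regularity of the transition density.

In reinforcement learning, Kakade et al. [7] obtain bounds polynomial in the horizon for additive Gaussian noise, and leave non-additive noise for future work. For sub-Gaussian additive noise, the bounds in [8, 9, 10] involve the Lipschitz constant of the value function or a factor exponential in the horizon. These results allow some non-analytic dynamics and some have better dependence on the dimension, so ours does not subsume them. We know of no published bound polynomial in the horizon for a nonparametric class of non-additive systems without assuming smoothing noise or stability.

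Our statistical tools are borrowed. Counting large errors is the eluder argument of [11, 8]. Testing models against value functions appears in [12, 13], exploration by model disagreement in [14], and pairwise tournaments in [15]. The new ingredient is Theorem 4.3. Its proof carries the classical pigeonhole argument for subset sums over to compositions of holomorphic maps near the identity. Such compositions are studied, for other purposes, in [18].

## 2. Problem Formulation

We consider the system

$$
x_{k+1}=f(x_k,u_k,w_k), \tag{2.1}
$$

where $x_k\in\mathbb R^n$, the input $u_k$ lies in a finite set $U$, and the $w_k$ are i.i.d. with law $P$ on a Borel set $W\subseteq\mathbb R^d$. Both the Borel map $f$ and the law $P$ are unknown. The safe set is a Borel set $X\subseteq Q:=[-1,1]^n$, and the state is frozen once it leaves $X$. We take $W\supseteq W_0:=[-1,1]^d$; the support of $P$ may be much smaller than $W$. We write $e=(x,u)$, use $|\cdot|$ for the maximum norm, and let $\mathbb D(c,r)$ be the open complex ball in this norm. A constant $L\ge2$ with the following properties is known.

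**Assumption 2.1.** For all $e\in Q\times U$ and $w,w'\in W$,
$$L^{-1}|w-w'|\le |f(e,w)-f(e,w')|\le L|w-w'|.$$

**Assumption 2.2.** For each $u$, the restriction of $f(\cdot,u,\cdot)$ to $Q\times W_0$ extends holomorphically to the complex $1/L$-neighborhood of $Q\times W_0$, where it is bounded by $L$. Moreover, $|f(e,w)|>2$ for all $e\in Q\times U$ and $w\in W\setminus W_0$.

The last condition is empty for bounded disturbances with $W=W_0$. If $W=\mathbb R^d$ and $f$ is real-analytic and satisfies Assumption 2.1, then Assumption 2.2 holds after rescaling $w$ and enlarging $L$. Atomic, singular and heavy-tailed laws are therefore all allowed. Assumption 2.1 forces $d\le n$.

**Assumption 2.3.** The learner may start the system at any state of a given nonempty set $X_0\subseteq X$, apply inputs for up to $H$ steps, and observe the states exactly, including the first one outside $X$.

The set $X_0$ may be a single point. Experiments are allowed to fail, and disturbances are never observed.

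A Borel map $\mathrm{lab}$ assigns to each state a subset of a finite set of atomic propositions, with $\mathfrak p_{\rm unsafe}$ true exactly outside $X$. As in [1], the specification is an LTL$_f$ formula $\varphi=\varphi'\wedge\Box\neg\mathfrak p_{\rm unsafe}$, and a trajectory satisfies it if a nonempty prefix of its trace does. We say that $x_0,\dots,x_H$ satisfies $\varphi$ *with margin $\eta$* if every sequence $y_0,\dots,y_H$ with $|y_k-x_k|<\eta$ for all $k$ satisfies $\varphi$. Let $p^\star_{H,\eta}(x)$ be the supremum of the probability of this event from $x$, over all history-dependent strategies.

**Problem 2.4.** Given $H\ge1$ and $\eta,\epsilon,\alpha\in(0,1)$, use few transitions to produce a strategy $\sigma$ and functions $\underline p,\overline p:X\to[0,1]$ such that, with confidence $1-\alpha$,

$$
\Pr\nolimits_x^{\sigma}[\varphi]\ge\underline p(x)\quad\text{and}\quad p^\star_{H,\eta}(x)\le\overline p(x)\qquad\text{for all }x\in X, \tag{2.2}
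$$

and $\overline p(x)-\underline p(x)\le\epsilon$ for all $x\in X_0$.

The first inequality is the guarantee sought in [1], and it involves neither a margin nor a horizon. Those enter only the benchmark. For reach-avoid tasks with open safe and goal sets, $p^\star_{H,\eta}$ increases to the optimal unbounded-horizon probability as $H\to\infty$ and $\eta\to0$.

Below, $C$ denotes constants that depend only on $n$, $d$ and $L$ and may change from line to line.

**Overview of the approach.** We take an exponentially fine net of candidate vector fields, whose logarithmic size is only polynomial. Each candidate decodes the same observed transitions into its own disturbance samples, which turns it into a simulator. We run the system where the surviving simulators disagree, and eliminate those that predict badly.

To bound the duration of this process, we view the error of a simulator at a state as a map close to the identity. If the simulator predicts well, this map nearly preserves the true transition law. Among polynomially many such maps, one is almost a short composition of later ones. Hence a long sequence of simulators cannot each be accurate at all earlier states and inaccurate at a new one.

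## 3. Preliminaries on Analytic Maps

All holomorphic maps in this paper are real at real points. We begin with a classical entropy bound [16].

**Lemma 3.1.** Fix a bounded set $A\subset\mathbb C^q$ and $s,R>0$. For $\tau\in(0,1/2]$, the holomorphic maps from the $s$-neighborhood of $A$ to $\mathbb C^n$ that are bounded by $R$ can be split into at most $\exp(C'\log^{q+1}(1/\tau))$ classes, each of diameter at most $\tau$ in the supremum norm on $A$. Here $C'$ does not depend on $\tau$.

*Proof.* Cover $A$ by finitely many balls of radius $s/4$ centered in $A$. By Cauchy's estimates, on each ball the Taylor polynomial of degree $O(\log(1/\tau))$ has error at most $\tau/4$. It has $O(\log^q(1/\tau))$ coefficients. Rounding each to $O(\log(1/\tau))$ bits adds error at most $\tau/4$. ∎

Let $\Omega_R:=\mathbb D(0,R)\times\mathbb D(0,R)\subset\mathbb C^n\times\mathbb C^n$. We view a holomorphic $M:\Omega_R\to\mathbb C^n$ as a family of maps $y\mapsto M(x,y)$, and take compositions and inverses in $y$ for fixed $x$. The *displacement* of $M$ on $\Omega_R$ is $\sup|M(x,y)-y|$.

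Suppose the displacement is $s\le1/4$. By Cauchy's estimate, $M-\mathrm{id}$ is $\frac12$-Lipschitz in $y$ on $\Omega_{R-1/2}$. The contraction principle then gives a holomorphic inverse on $\Omega_{R-1}$ with displacement at most $s$. The maps $M$ and $M^{-1}$ cancel as long as all points involved stay in $\Omega_{R-1}$.

A *word* is a composition of letters $M_i^{\pm1}$, and a *subword* consists of consecutive letters. A word is *rooted at $j$* if it has the form $\omega_1M_j\omega_2$, where all letters of $\omega_1$ and $\omega_2$ have index greater than $j$.

**Lemma 3.2 (Short Relations).** There is $C_0=C_0(n)$ with the following property. Let $\tau\in(0,1/2]$ and
$$m=\lceil C_0\log^{2n+1}(1/\tau)\rceil,\qquad b=\lceil C_0\log^{2n+1}(16m)\rceil .$$
If $M_1,\dots,M_{mb}$ have displacement at most $1/(16b)$ on $\Omega_{17}$, then there is a rooted word $\omega$ such that:

- (a) each index occurs in $\omega$ at most four times;
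- (b) $\omega$ has displacement at most $\tau$ on $\Omega_{10}$;
- (c) every subword of $\omega$ or of $\omega^{-1}$ has displacement at most $3/8$ on $\Omega_{10}$.

*Proof.* We apply the following step twice. Let $R\in\{16,13\}$, let $F_1^{\pm1},\dots,F_k^{\pm1}$ have displacement at most $1/(16k)$ on $\Omega_R$, and let $k\ge C_0\log^{2n+1}(1/\tau')$ with $\tau'\le1/2$. Words of length at most $2k$ are then defined on $\Omega_{R-1}$, with displacement at most $1/8$.

For $I\subseteq\{1,\dots,k\}$, let $F_I$ be the composition of the $F_i$ with $i\in I$, with smaller indices applied first. For large $C_0$, the $2^k$ subsets outnumber the classes of Lemma 3.1. So there are $I\ne I'$ with $|F_I-F_{I'}|\le\tau'$ on $\Omega_{R-2}$. Evaluating at $F_{I'}^{-1}(y)$ and at $F_I^{-1}(y)$ shows that $F_IF_{I'}^{-1}$ and its inverse have displacement at most $\tau'$ on $\Omega_{R-3}$.

Let $j$ be the smallest index in exactly one of $I$ and $I'$, say $j\in I$. The letters of index below $j$ cancel in $F_IF_{I'}^{-1}$. What remains is rooted at $j$ and uses each index at most twice.

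Now split the $mb$ indices into $m$ consecutive blocks of size $b$. Apply the step to each block, with $R=16$ and $\tau'=1/(16m)$. This gives $m$ block words which, with their inverses, have displacement at most $1/(16m)$ on $\Omega_{13}$. Apply the step to these block words, with $R=13$ and $\tau'=\tau$, and expand the result in the letters $M_i^{\pm1}$. All intermediate points stay in $\Omega_{16}$, so the cancellations are valid.

The first block that occurs does so once, and its smallest index occurs once in it. So the word is rooted, and (a) and (b) hold. A subword of $\omega^{\pm1}$ consists of a partial block word, at most $2m$ complete ones, and another partial one. Each of these three parts moves points by at most $1/8$, which gives (c). ∎

## 4. Data-Driven Uncertain Model

Let $\mathcal F$ be the class of maps $g:Q\times U\times W_0\to\mathbb R^n$ that satisfy Assumptions 2.1 and 2.2 with $W=W_0$. By Cauchy's estimates, there is $C_1\ge1$, depending only on $n,d,L$, such that all of them are $C_1$-Lipschitz in $(x,w)$ on the $1/(2L)$-neighborhood of $Q\times W_0$.

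**Definition 4.1 (Model).** A *model* $\nu$ consists of some $g\in\mathcal F$ and a measure $P'$ on $W_0$ of mass at most one. Its prediction for a function $\phi$ at $e$ is $\nu_e(\phi):=\int\phi(g(e,w))\,P'(dw)$.

The true model $\mu$ consists of the restrictions of $f$ and $P$ to $W_0$. By Assumption 2.2, $\mu_e(\phi)=\mathbb E\,\phi(f(e,w))$ whenever $\phi$ vanishes outside $[-2,2]^n$.

We first show that the predictions of a model at nearby states are related by a map that does not depend on the disturbance law.

**Lemma 4.2 (Local Transport).** There is $\varrho=\varrho(n,d,L)\in(0,1/2)$ with the following property. For all $g\in\mathcal F$, $u\in U$, $a\in Q$ and $c\in\mathbb R^n$, there is a holomorphic map $S$ on $\mathbb D(a,\varrho)\times\mathbb D(c,20\varrho)$ such that $|S(x,y)-y|\le C_1|x-a|$ and
$$S\big(x,g(a,u,w)\big)=g(x,u,w)\qquad\text{whenever } w\in W_0\text{ and }g(a,u,w)\in\mathbb D(c,20\varrho).$$

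*Proof.* Write $g_a:=g(a,u,\cdot)$. If no $w\in W_0$ has $g_a(w)\in\mathbb D(c,20\varrho)$, take $S(x,y)=y$. Otherwise fix such a point $w_0$.

The lower Lipschitz bound gives $|Dg_a(w_0)v|\ge|v|/L$ for real $v$ (by continuity if $w_0$ is a boundary point). So $Dg_a(w_0)$ has a real left inverse $J$ with $\|J\|\le C$. The map $Jg_a$ has derivative the identity at $w_0$ and uniformly bounded second derivatives nearby. By the inverse function theorem there is $s=s(n,d,L)\le1/(2L)$ such that $Jg_a$ is injective on $\mathbb D(w_0,s)$ and has a holomorphic inverse from $\mathbb D(Jg_a(w_0),s/2)$ into that ball.

Choose $\varrho$ so that $40\varrho\max\{C,L\}<s/2$. Then $h(y):=(Jg_a)^{-1}(Jy)$ is holomorphic on $\mathbb D(c,20\varrho)$. If $w\in W_0$ and $g_a(w)$ lies in this ball, then $|w-w_0|\le40L\varrho<s$, so $h(g_a(w))=w$. Take
$$S(x,y):=y+g(x,u,h(y))-g(a,u,h(y)).\qquad∎$$

Next we define the functions on which models are compared. Let $\mathcal V$ be a finite family of $\Lambda$-Lipschitz functions $\mathbb R^n\to[0,1]$ that vanish outside $Q$, where $\Lambda\ge1$. For $c\in\varrho\mathbb Z^n\cap[-2,2]^n$, let
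$$\chi_c(y):=\prod_{i=1}^n\max\{0,1-|y_i-c_i|/\varrho\}.$$
There are at most $C$ of these functions, and they sum to one on $Q$. Let $\mathcal A_c$ be the set of holomorphic maps $A$ on $\mathbb D(c,5\varrho)$ with $|A(y)-y|\le\varrho$. The *tests* are

$$\Psi:=\{(\chi_cG)\circ A:\ G\in\mathcal V,\ c\text{ as above},\ A\in\mathcal A_c\},$$

where compositions are set to zero outside $\mathbb D(c,5\varrho)$. Each test vanishes outside $\mathbb D(c,2\varrho)$ and outside $[-2,2]^n$. Since $A$ is $2$-Lipschitz on $\mathbb D(c,4\varrho)$, each test is Lipschitz with constant $\Lambda':=2(\Lambda+n/\varrho)$. For a model $\nu$, put

$$
\Delta^0(\nu,e):=\max_{G\in\mathcal V}|\nu_e(G)-\mu_e(G)|,\qquad \Delta(\nu,e):=\sup_{\phi\in\Psi}|\nu_e(\phi)-\mu_e(\phi)| .
$$

The next theorem is the core of the paper. The disturbance laws of the models in it are arbitrary, and $\Lambda$ enters only through its logarithm.

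**Theorem 4.3 (Few Large Errors).** Let $\nu^1,\dots,\nu^T$ be models, let $e_1,\dots,e_T\in Q\times U$, and let $\beta\ge1$. Suppose that
$$\sum_{i<k}\Delta(\nu^k,e_i)^2\le\beta\qquad\text{for every }k.$$
Then, for every $\gamma\in(0,1]$,
$$\#\{k:\Delta^0(\nu^k,e_k)>\gamma\}\le C\,|U|\,\frac{\beta}{\gamma^2}\,\log^{6n+4}\frac{2\Lambda}{\gamma}.$$

*Proof.* *Step 1: localization.* Write $e_k=(x_k,u_k)$. For each index $k$ being counted, there are $c_k$ and $G_k\in\mathcal V$ such that $\psi_k:=\chi_{c_k}G_k$ satisfies
$$|(\nu^k_{e_k}-\mu_{e_k})(\psi_k)|>\gamma':=\gamma/C .$$
Let $\tau:=\gamma'/(2\Lambda')$, take $m$ and $b$ from Lemma 3.2, and put $D:=mb$ and $r:=\varrho/(640C_1b)$. Cover $Q$ by cubes of side $r$. Group the counted indices according to $u_k$, $c_k$ and the cube containing $x_k$. There are at most $C|U|b^n$ groups. We claim that every set $I$ of $D+1$ indices from one group satisfies

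$$
\sum_{i,k\in I,\ i<k}\Delta(\nu^k,e_i)^2\ge\frac{\gamma'^2}{128D}. \tag{4.1}
$$

*Step 2: errors as maps.* Relabel $I$ as $0,1,\dots,D$ in increasing order. Let $u$ and $c$ be the common input and center, and let $a:=x_0$. Lemma 4.2 gives transports $S$ for $\mu$ and $S_k$ for $\nu^k$. In the coordinates $(x-a)/r$ and $(y-c)/\varrho$, they have displacement at most $20C_1r/\varrho=1/(32b)$ on $\Omega_{20}$. So the maps
$$M_k:=S_k\circ S^{-1},\qquad 1\le k\le D,$$
satisfy the hypothesis of Lemma 3.2. Let $\omega=\omega_1M_j\omega_2$ be the resulting word, rooted at $j$. From now on all maps are evaluated at the parameter $x=x_j$.

For $\phi$ vanishing outside $\mathbb D(c,3\varrho)$, we have
$$\mu_{e_j}(\phi)=\mu_{e_0}(\phi\circ S),\qquad \nu^k_{e_j}(\phi)=\nu^k_{e_0}(\phi\circ S_k).$$
Indeed, let $g$ be the vector field of the model. If $g(e_0,w)\in\mathbb D(c,5\varrho)$, the integrands agree by Lemma 4.2. Otherwise both vanish, because $|g(e_j,w)-g(e_0,w)|\le C_1r\le\varrho$.

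For a test $\phi$ centered at $c$, it follows that $\mu_{e_j}(\phi\circ M_k)=\mu_{e_0}(\phi\circ S_k)$, and hence

$$
\mu_{e_j}(\phi\circ M_k)-\mu_{e_j}(\phi)=(\mu_{e_0}-\nu^k_{e_0})(\phi\circ S_k)+(\nu^k_{e_j}-\mu_{e_j})(\phi). \tag{4.2}
$$

*Step 3: telescoping along the word.* Write $\omega=M^{(1)}\cdots M^{(s)}$ in letters, and define
$$\phi_t:=\psi_j\circ\omega_1^{-1}M^{(1)}\cdots M^{(t)},\qquad 0\le t\le s.$$
After cancellation, $\phi_t$ is $\psi_j$ composed with a subword of $\omega$ or $\omega^{-1}$. By Lemma 3.2(c), both $\phi_t$ and $\phi_t\circ S_k$ belong to $\Psi$. Since $\phi_s=\phi_0\circ\omega$, Lemma 3.2(b) shows that the increments $\mu_{e_j}(\phi_t)-\mu_{e_j}(\phi_{t-1})$ have a sum of absolute value at most $\Lambda'\tau=\gamma'/2$.

The increment at the root is the left side of (4.2) with $k=j$ and $\phi=\psi_j$. Its absolute value therefore exceeds $\gamma'-\Delta(\nu^j,e_0)$.

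Every other letter is $M_k$ or $M_k^{-1}$ with $k>j$. Up to sign, its increment is the left side of (4.2) with $\phi=\phi_{t-1}$ or $\phi=\phi_t$, respectively. Its absolute value is at most $\Delta(\nu^k,e_0)+\Delta(\nu^k,e_j)$. By Lemma 3.2(a),

$$
\frac{\gamma'}2\le\Delta(\nu^j,e_0)+4\sum_{k>j}\big(\Delta(\nu^k,e_0)+\Delta(\nu^k,e_j)\big).
$$

The right side involves at most $2D$ distinct pairs, and in each of them a model is evaluated at an earlier point. The Cauchy–Schwarz inequality gives (4.1).

*Step 4: counting.* Suppose a group has $q>D$ indices, and choose $I$ uniformly among its subsets of size $D+1$. A given pair lies in $I$ with probability at most $((D+1)/q)^2$. By hypothesis, the sum of $\Delta(\nu^k,e_i)^2$ over all pairs $i<k$ in the group is at most $q\beta$. Taking expectations in (4.1) gives $q\le CD^3\beta/\gamma^2$, which also holds if $q\le D$.

The total count is thus at most $C|U|m^3b^{n+3}\beta/\gamma^2$. Finally, $m\le C\log^{2n+1}(2\Lambda/\gamma)$, and $b^{n+3}\le C\log(2\Lambda/\gamma)$ because $b$ is polylogarithmic in $m$. ∎

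### 4.1. Data-Driven Candidate Models

Fix $\zeta\in(0,1/2]$. By Lemma 3.1, $\mathcal F$ contains a $\zeta$-net $\mathcal G$ for the supremum norm on $Q\times U\times W_0$ with

$$\log|\mathcal G|\le C|U|\log^{2n+1}(1/\zeta). \tag{4.3}$$

Let $\bar f\in\mathcal G$ be within $\zeta$ of $f$. Fix a pair $e_\circ\in X_0\times U$ and a finite ordered $\zeta$-net in $W_0$. A *reference sample* is the successor $y=f(e_\circ,w)$ observed in a one-step experiment.

A candidate $g\in\mathcal G$ *decodes* $y$ as the first net point $\hat w$ with $|g(e_\circ,\hat w)-y|\le2L\zeta$. If there is no such point, it discards $y$. Together with the resulting sub-probability law of $\hat w$, the candidate forms a model $\mu^g$. We estimate $\mu^g_e(\phi)$ without bias by averaging $\phi(g(e,\hat w))$ over a batch of reference samples, with discarded samples contributing zero.

**Proposition 4.4.** If $\phi$ is $\Lambda'$-Lipschitz and vanishes outside $[-2,2]^n$, then $|\mu^{\bar f}_e(\phi)-\mu_e(\phi)|\le4L^3\Lambda'\zeta$ for all $e\in Q\times U$.

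*Proof.* If $w\in W_0$, its nearest net point passes the decoding test of $\bar f$. So a discarded sample has $w\notin W_0$, and then $\phi(f(e,w))=0$. For a decoded sample, $|f(e_\circ,\hat w)-f(e_\circ,w)|\le3L\zeta$. Assumption 2.1 gives $|\hat w-w|\le3L^2\zeta$, and then $|\bar f(e,\hat w)-f(e,w)|\le4L^3\zeta$. ∎

### 4.2. Issues of Naïve Identification

The value functions of the next section have a Lipschitz bound $\Lambda$ that is exponential in $H$. Estimating the transition law and propagating the error through this bound requires accuracy $1/\Lambda$ in Wasserstein distance. That takes order $\Lambda^2$ samples even when $f(x,u,w)=w$ and $P$ has two atoms with unknown weights.

Theorem 4.3 avoids this requirement. The exponentially small scale is needed only in the nets and in Lemma 3.2, where it costs powers of a logarithm. The data need to determine the expectations of tests only to polynomial accuracy.

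## 5. Strategy Synthesis

Let $(Z,\delta,z_0,Z_F)$ be a deterministic finite automaton for $\varphi$ [17]. Fix a number $K\ge1$ of exploration episodes, and set

$$
T:=KH,\qquad \Lambda:=\frac{(3C_1)^H}{\eta},\qquad \zeta:=\frac1{16L^3C_1\Lambda'T},\qquad \ell_K:=H+\log\frac{K|Z|}{\eta\alpha}.
$$

We draw $H$ *planning batches* of $K$ reference samples each, which give estimates $\hat\mu^{g,t}$ for $0\le t<H$. One further *test batch* of $T$ samples gives estimates $\hat\mu^g$.

For each label $\lambda$ that occurs in $X$, let $X_\lambda\subseteq X$ be the set of states with that label. Let $\kappa(x):=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus X)/\eta\}$. For $g\in\mathcal G$ and $x\in X$, define backwards in $t$

$$
Y^g_t(x,z):=\begin{cases}1,& z\in Z_F,\\ 0,& z\notin Z_F,\ t=H,\\ \max_u\hat\mu^{g,t}_{x,u}\big(V^g_{t+1}(\cdot,z)\big),&\text{otherwise},\end{cases} \tag{5.1}
$$

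$$
V^g_t(x,z):=\min\Big\{\kappa(x),\ \min_\lambda\big[Y^g_t(x,\delta(z,\lambda))+\operatorname{dist}(x,X_\lambda)/\eta\big]\Big\}. \tag{5.2}
$$

This is robust dynamic programming in which an adversary may change the current label by paying for the distance to the new one. The strategy $\sigma^g$ reads the true label, updates the automaton, and applies a maximizer in (5.1). After acceptance, or from time $H$ on, it is arbitrary. All ties are broken in a fixed order.

For $g,h\in\mathcal G$, we measure accumulated disagreement by $B^{g,h}_H:=0$ and $B^{g,h}_t:=\min\{\kappa,\widetilde B^{g,h}_t\}$, where

$$
\widetilde B^{g,h}_t(x):=\max_u\Big[\max_z\big|(\hat\mu^{g,t}_{x,u}-\hat\mu^{h,t}_{x,u})\big(V^g_{t+1}(\cdot,z)\big)\big|+\hat\mu^{h,t}_{x,u}\big(B^{g,h}_{t+1}\big)\Big]. \tag{5.3}
$$

All $V^g_t(\cdot,z)$ and $B^{g,h}_t$ are set to zero outside $X$. Let $\mathcal V_t$ be the family of these functions at time $t$, and let $\mathcal V:=\bigcup_t\mathcal V_t$.

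These functions lie between $0$ and $\kappa$, and those in $\mathcal V_H$ are $1/\eta$-Lipschitz. If those in $\mathcal V_{t+1}$ are $a$-Lipschitz with $a\ge1/\eta$, then (5.1)–(5.3) show that those in $\mathcal V_t$ are $3C_1a$-Lipschitz on $X$. The bound by $\kappa$ extends this to $\mathbb R^n$. Hence all of $\mathcal V$ is $\Lambda$-Lipschitz, and Section 4 applies to it.

### 5.1. Tailored Synthesis Algorithm

Let $\Psi^\zeta\subseteq\Psi$ be the finite family obtained by restricting $A$ to a $\zeta$-net in $\mathcal A_c$, for the supremum norm on $\mathbb D(c,4\varrho)$, as provided by Lemma 3.1. Let $X^\zeta\subseteq X$ and $X_0^\zeta\subseteq X_0$ be $\zeta$-nets of size at most $(C/\zeta)^n$. Counting tests with multiplicity, so that their number is deterministic, define

$$
\mathcal N:=|\mathcal G||\Psi^\zeta||X^\zeta||U|,\qquad \beta:=H+2\log\frac{8\mathcal N}\alpha,\qquad \xi:=\sqrt{\beta/T},\qquad\bar\xi:=\sqrt{\beta/K}.
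$$

By Lemma 3.1, (4.3) and the choice of $\zeta$,

$$
\beta\le C|U|\ell_K^{2n+1},\qquad 4L^3C_1\Lambda'\zeta\le\xi/4. \tag{5.4}
$$

Let $(e_i,y_i)$ be the exploration transitions in chronological order, where $y_i$ is the observed successor of $e_i$. For $g,h\in\mathcal G$, let $\phi_i$ be the first test in $\Psi^\zeta$ that maximizes $|\hat\mu^g_{e_i}(\phi)-\hat\mu^h_{e_i}(\phi)|$. Summing over the transitions before episode $k$, define

$$
\Gamma_k(g,h):=\sum_i\Big[\big(\phi_i(y_i)-\hat\mu^g_{e_i}(\phi_i)\big)^2-\big(\phi_i(y_i)-\hat\mu^h_{e_i}(\phi_i)\big)^2\Big].
$$

Note that $\Gamma_k(g,h)=-\Gamma_k(h,g)$. The surviving candidates are
$$\mathcal C_k:=\{g\in\mathcal G:\Gamma_k(g,h)\le17\beta\text{ for all }h\in\mathcal G\}.$$

**Algorithm 1.**

1. Draw the reference batches and form the functions (5.1)–(5.3).
2. For $k=1,\dots,K$, choose $g,h\in\mathcal C_k$ and $x\in X_0^\zeta$ that maximize $B_0^{g,h}(x)$, and call the maximum $\theta_k$. Run the system from $x$ with the maximizing inputs in (5.3), until time $H$ or exit from $X$.
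3. Take the $k$ with the smallest $\theta_k$ and any $g\in\mathcal C_k$. Let $E(x):=\max_{h\in\mathcal C_k}B^{g,h}_0(x)+4H\bar\xi$. Return
$$\sigma:=\sigma^g,\qquad \underline p:=\max\{0,V_0^g(\cdot,z_0)-E\},\qquad\overline p:=\min\{1,V_0^g(\cdot,z_0)+E\}.$$

If some $\mathcal C_k$ is empty, the algorithm returns any strategy with $\underline p=0$ and $\overline p=1$.

**Proposition 5.1 (Confidence Set).** With probability at least $1-3\alpha/4$, the following hold for all $g\in\mathcal G$, $e\in X\times U$, $t<H$ and $k\le K$:

- (a) $|\hat\mu^{g,t}_e(G)-\mu^g_e(G)|\le\bar\xi$ for every $G\in\mathcal V_{t+1}$;
- (b) $|\hat\mu^g_e(\phi)-\mu^g_e(\phi)|\le\xi$ for every $\phi\in\Psi^\zeta$;
- (c) $\bar f\in\mathcal C_k$;
- (d) if $g\in\mathcal C_k$, then $\sum_i\Delta(\mu^g,e_i)^2\le290\beta$, where the sum is over the transitions before episode $k$.

*Proof.* The family $\mathcal V_{t+1}$ is independent of planning batch $t$, and $\Psi^\zeta$ is independent of the test batch. For a batch of size $N$, Hoeffding's inequality bounds the probability of a deviation above $\frac12\sqrt{\beta/N}$ by $2e^{-\beta/2}$. Take a union bound over at most $2\mathcal N$ cases with states in $X^\zeta$. By (5.4), passing to arbitrary states adds at most $\xi/2$. So (a) and (b) hold with probability at least $1-\alpha/2$.

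Condition on reference data for which they hold, and consider the pair $(g,\bar f)$. Put
$$r_i:=\hat\mu^g_{e_i}(\phi_i)-\hat\mu^{\bar f}_{e_i}(\phi_i),\qquad v_i:=\phi_i(y_i)-\mu_{e_i}(\phi_i).$$
By (b) and Proposition 4.4, $|\hat\mu^{\bar f}_{e_i}(\phi_i)-\mu_{e_i}(\phi_i)|\le2\xi$. So the $i$-th term of $\Gamma_k(g,\bar f)$ is at least
$$r_i^2-4\xi|r_i|-2r_iv_i\ \ge\ \tfrac34r_i^2-16\xi^2-2r_iv_i .$$

Given the past and $e_i$, the variable $v_i$ is centered and ranges in an interval of length one. By Hoeffding's lemma, $\exp\sum_i(2r_iv_i-r_i^2/2)$ is a supermartingale. By Ville's inequality, its exponent never exceeds $\beta$ for any $g$, except with probability $|\mathcal G|e^{-\beta}\le\alpha/4$. Since $T\xi^2=\beta$, we then have
$$\Gamma_k(g,\bar f)\ge\tfrac14\sum_ir_i^2-17\beta .$$

Antisymmetry gives (c). If $g\in\mathcal C_k$, the same inequality gives $\sum_ir_i^2\le136\beta$. Every test is uniformly within $\xi/4$ of one in $\Psi^\zeta$, so (b), Proposition 4.4 and the choice of $\phi_i$ yield $\Delta(\mu^g,e_i)\le|r_i|+3\xi$. The sum in (d) is therefore at most $272\beta+18\beta$. ∎

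**Proposition 5.2 (Soundness).** On the event of Proposition 5.1, the output of Algorithm 1 satisfies (2.2).

*Proof.* Let $g$ be the returned candidate. Write $V,Y,B,\widetilde B$ for $V^g,Y^g,B^{g,\bar f},\widetilde B^{g,\bar f}$, and put $s_t:=4(H-t)\bar\xi$. By (a) and Proposition 4.4, $\hat\mu^{\bar f,t}_e$ and $\mu_e$ differ by at most $2\bar\xi$ on $\mathcal V_{t+1}$. Hence, for all $e=(x,u)\in X\times U$ and all $z$,

$$
\big|(\hat\mu^{g,t}_e-\mu_e)\big(V_{t+1}(\cdot,z)\big)\big|+\mu_e(B_{t+1})\le\widetilde B_t(x)+4\bar\xi. \tag{5.5}
$$

*Lower bound.* Suppose that at time $t$ the state is $x$ and the automaton is in $z$, before reading the label of $x$. Let $p_t(x,z)$ be the probability under $\sigma^g$ of acceptance by time $H$ without leaving $X$. We show $p_t\ge V_t-B_t-s_t$ by backward induction.

The claim is clear if $x\notin X$ or $B_t(x)=\kappa(x)$, because $V_t\le\kappa$. Otherwise let $z':=\delta(z,\mathrm{lab}(x))$, so that $V_t(x,z)\le Y_t(x,z')$. The claim is again clear if $z'\in Z_F$ or $t=H$. In the remaining case $B_t(x)=\widetilde B_t(x)$. For the pair $e$ chosen by $\sigma^g$, the induction hypothesis and (5.5) give
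$$p_t(x,z)\ge\mu_e\big(V_{t+1}(\cdot,z')\big)-\mu_e(B_{t+1})-s_{t+1}\ge Y_t(x,z')-B_t(x)-s_t .$$

*Upper bound.* Fix any strategy. Let $I_t(z)$ be the indicator that every sequence $y_t,\dots,y_H$ with $|y_k-x_k|<\eta$ has a nonempty prefix that lies in $X$ and drives the automaton from $z$ into $Z_F$. Set $I_{H+1}:=0$. We show by backward induction that the expectation of $I_t(z)$, given the history up to $x_t$, is at most $V_t(x_t,z)+B_t(x_t)+s_t$.

If $\kappa(x_t)<1$, then $I_t(z)=0$. So we may assume that $\kappa(x_t)=1$, and that $V_t(x_t,z)$ and $B_t(x_t)$ are both below one. The minimum in (5.2) is then attained at some $\lambda$ with $\operatorname{dist}(x_t,X_\lambda)<\eta$ and $z':=\delta(z,\lambda)\notin Z_F$. Thus $I_t(z)\le I_{t+1}(z')$ and $Y_t(x_t,z')\le V_t(x_t,z)$. This settles $t=H$.

For $t<H$ we have $B_t(x_t)=\widetilde B_t(x_t)$. Whichever input is chosen, the induction hypothesis and (5.5) bound the expectation of $I_{t+1}(z')$ by
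$$\mu_e\big(V_{t+1}(\cdot,z')\big)+\mu_e(B_{t+1})+s_{t+1}\le Y_t(x_t,z')+B_t(x_t)+s_t .$$

Finally, take $t=0$ in both bounds. By (c), $B_0+s_0\le E$. ∎

We can now prove the main result.

**Theorem 5.3 (Certified Synthesis).** Let Assumptions 2.1–2.3 hold. For every disturbance law $P$ and every $K\ge1$, Algorithm 1 observes at most $3KH$ transitions. With confidence $1-\alpha$, its output satisfies (2.2) and
$$\overline p(x)-\underline p(x)\le C\,|U|\sqrt{\frac{H\,\ell_K^{\,8n+5}}{K}}\qquad\text{for all }x\in X_0,$$
where $C$ depends only on $n$, $d$ and $L$.

*Proof.* The reference batches use $2T$ transitions, and exploration uses at most $T$. Work on the event of Proposition 5.1, where (2.2) holds by Proposition 5.2.

Suppose transition $i$ occurs at time $t$ of an episode that uses the pair $(g,h)$. Let $\nu^i$ be whichever of $\mu^g$ and $\mu^h$ has the larger value of $\Delta^0(\cdot,e_i)$, and call this value $\Delta^0_i$. By (5.3) and (a),
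$$B^{g,h}_t(x_t)\le3(\Delta^0_i+\bar\xi)+\mu_{e_i}(B^{g,h}_{t+1}).$$
The terms $\mu_{e_i}(B^{g,h}_{t+1})-B^{g,h}_{t+1}(y_i)$ are martingale differences with range of length one. By the Azuma–Hoeffding inequality, their sum is at most $\sqrt{\beta T}=T\xi$, except with probability $e^{-2\beta}\le\alpha/4$. Since $B^{g,h}$ vanishes at time $H$ and outside $X$, telescoping within each episode gives

$$
\sum_{k=1}^K\theta_k\le3\sum_i\Delta^0_i+3T\bar\xi+T\xi. \tag{5.6}
$$

Fewer than $H\le\beta$ transitions precede $i$ within its own episode, and $\Delta\le1$. So (d) gives $\sum_{j<i}\Delta(\nu^i,e_j)^2\le291\beta$. Also $\xi\ge1/T$ and $\log(2\Lambda T)\le C\ell_K$. Theorem 4.3 now yields
$$\#\{i:\Delta^0_i>\gamma\}\le D_*\beta/\gamma^2\quad\text{for all }\gamma\ge\xi,\qquad\text{where } D_*:=C|U|\ell_K^{6n+4}\ge H .$$
Integrating over $\gamma\ge\gamma_0:=\xi\sqrt{D_*}$, we obtain
$$\sum_i\Delta_i^0\le T\gamma_0+D_*\beta/\gamma_0=2T\xi\sqrt{D_*}.$$

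Since $\bar\xi=\xi\sqrt H\le\xi\sqrt{D_*}$, (5.6) gives $\min_k\theta_k\le10H\xi\sqrt{D_*}$. Passing from $X_0^\zeta$ to $X_0$ changes $B_0^{g,h}$ by at most $\xi$. Hence, on $X_0$,
$$\overline p-\underline p\le2E\le30H\xi\sqrt{D_*}=30\sqrt{HD_*\beta/K}.$$
The bound on $\beta$ in (5.4) completes the proof. ∎

**Corollary 5.4 (Sample Complexity).** Under Assumptions 2.1–2.3, Problem 2.4 can be solved with at most $C|U|^2H^2\ell^{8n+5}/\epsilon^2$ transitions, where $\ell$ is given in (1.1) and $C=C(n,d,L)$.

*Proof.* Take $K=\lceil C_*|U|^2H\ell^{8n+5}/\epsilon^2\rceil$ with $C_*\ge3$. Then $\ell_K\le C\ell\log C_*$. The gap in Theorem 5.3 is at most $C\epsilon\sqrt{(\log C_*)^{8n+5}/C_*}$, which is below $\epsilon$ for large $C_*$. ∎

## 6. Case Studies

We examine the scope of the result on benchmarks from [1] and on three families of hard instances. No numerical experiments are reported.

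### 6.1. Benchmark Systems

The four-room heating model is $x^+=\operatorname{diag}(1+w)Ax+b+b_uu$. On its safe set the entries of $Ax$ are bounded away from zero, so Assumptions 2.1 and 2.2 hold after rescaling. Corollary 5.4 applies without knowledge of the matrices, or of the fact that the noise is multiplicative.

In the three-dimensional unicycle, the disturbance enters affinely through two orthogonal columns of constant nonzero length. The assumptions hold when the heading is treated as a real variable in a bounded interval. Here $d=2<n=3$, so the transition law has no density, whatever $P$ is.

The pendulum of [1] is not covered. Its drag term is not analytic, and the wind has no effect when the pendulum is horizontal.

### 6.2. Hard Instances

All instances below have a single input, $W=W_0$, $X=Q$, $H=1$, $\varphi'=\bigcirc\,\mathrm{goal}$ and $\epsilon=\alpha=1/4$. Thus $\ell=\log(1/\eta)+O(1)$.

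**Lemma 6.1.** Let $X_0=\{a_1,\dots,a_m\}$ with $m\ge4$, and let $\pi$ be a fixed law. Consider $m$ systems with the same labeling such that, in system $j$:

- from $a_j$, the formula holds with margin $\eta$ almost surely;
- from each $a_i$ with $i\neq j$, it holds with probability at most $1/2$, and the successor law is within total variation distance $1/m$ of $\pi$.

Then any adaptive, randomized method that solves Problem 2.4 for all $m$ systems needs a budget of at least $m/4$ transitions.

*Proof.* A valid output has $\underline p(a_j)\ge3/4$ and $\underline p(a_i)\le1/2$ for $i\ne j$, so it identifies $j$. Run a method with budget $N$ against a source that always answers with an independent draw from $\pi$. Let $q_j$ be the probability that this run queries $a_j$ or identifies $j$. Then $\sum_jq_j\le N+1$.

Couple this run with the run on system $j$ until $a_j$ is first queried. The success probability on system $j$ is then at most $q_j+N/m$. Averaging over $j$ gives $3/4\le(2N+1)/m$, so $N\ge m/4$. ∎

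**Theorem 6.2 (Lower Bounds).** In each case below there are $c>0$ and a sequence $\eta\to0$ along which the worst-case number of transitions needed for Problem 2.4 is at least:

- (a) $c\,\eta^{-1/2}$, if the lower bound in Assumption 2.1 is dropped, even for the known system $x^+=w_1+xw_2$;
- (b) $c\,\eta^{-1/r}$, if analyticity is replaced by a bound on the first $r$ derivatives, for any fixed $r\ge1$;
- (c) $c\log^n(1/\eta)$, under Assumptions 2.1–2.3 with $L=2$, for any fixed $n$.

*Proof.* In each case we apply Lemma 6.1.

(a) Let $\gamma:=1/(2m^2)$, $a_i:=i\gamma$ and $\eta:=\gamma/4$. The goal is the set of points of $Q$ at distance less than $\gamma/4$ from $\gamma\mathbb Z$. In system $j$, let $w_2$ be uniform on $[0,1]$ and let $w_1=\gamma I-a_jw_2$, where $I$ is independent of $w_2$ and uniform on $\{0,\dots,m^2-1\}$.

From $a_j$ the successor is $\gamma I$, which lies in the goal with margin $\eta$. From $a_i$ it is $\gamma I+\gamma(i-j)w_2$. This is distributed as a uniform variable on $[0,1/2]$ shifted by an independent multiple of $\gamma$ of size at most $m\gamma$. It lies in the goal with probability $1/2$, and its law is within $2m\gamma=1/m$ of the uniform law on $[0,1/2]$.

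(b) Let $n=d=1$, $w\equiv0$ and $a_i:=i/(2m)$, and let the goal be $(2\eta,1]$. Fix a smooth function $\rho$ supported in $(-1/2,1/2)$ with $\rho(0)=1$. System $j$ is
$$x^+=w+4\eta\,\rho\big(m(x-a_j)\big).$$
For $\eta$ a small constant multiple of $m^{-r}$, the first $r$ derivatives are uniformly bounded. The successor of $a_j$ is $4\eta$, and that of every other $a_i$ is $0$.

(c) Let $X_0:=\{1/(2k),2/(2k),\dots,1/2\}^n$, so that $m=k^n$. Let $l_j$ be the product Lagrange polynomial that equals $1$ at $a_j$ and $0$ at the other grid points. On $\mathbb D(0,2)$ each of its $n$ factors is bounded by $(10k)^{k-1}/(k-1)!\le30^k$.

Take $\eta:=30^{-nk}/8$, $d=1$ and $w\equiv0$, and let system $j$ be
$$x^+=\big(w+4\eta\,l_j(x),0,\dots,0\big).$$
Assumptions 2.1 and 2.2 hold with $L=2$. Let the goal be the set of states in $Q$ whose first coordinate exceeds $2\eta$. The successor of $a_j$ lies in the goal with margin $\eta$, and that of every other $a_i$ is $0$. ∎

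For fixed $n$, part (c) and Corollary 5.4 place the optimal exponent of $\log(1/\eta)$ between $n$ and $8n+5$. Part (c) also shows that the margin cannot be removed from the benchmark, since no finite budget works for all $\eta>0$.

## 7. Conclusion

For analytic systems that are bi-Lipschitz in the disturbance, certified temporal logic control requires knowledge of neither the dynamics nor the disturbance law. For fixed dimension and regularity bounds, a number of transitions polynomial in the horizon suffices to compete with every strategy that satisfies the specification with a margin, even an exponentially small one.

The algorithm enumerates exponentially many candidates, and we have not optimized its exponent or constants. It remains open to find a practical implementation, to determine the exact exponent, and to treat vector fields that are finite-to-one in the disturbance.
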